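# Beyond Tight Relaxations - Exponential Lower Bounds for Balanced Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced graph cuts with a convex balancing function have a tight continuous relaxation. We study how often the balancing function has to be evaluated to solve this problem up to a factor $\alpha$. For every fixed $\alpha$ we construct weighted graphs with $n$ vertices on which every randomized algorithm needs $2^{\Omega(n)}$ value and subgradient queries, even with unlimited computation. On the same graphs, $\alpha$-congestion approximators need $2^{\Omega(n)}$ rows, and a list containing an $\alpha$-approximate sparsest cut for all demands needs $2^{\Omega(n)}$ cuts. The bounds are unconditional. Together with an upper bound for all connected graphs, they show that the worst-case query complexity is $\exp\big(n\,2^{-\alpha^{\Theta(1)}}\big)$ for $\alpha$ between a large constant and a small constant times $(\log n)^{1/4}$.

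## 1 Introduction

Many graph partitioning criteria divide the weight of a cut by a term which rewards balance. For the Cheeger cut, minimizing total variation gives an exact reformulation in place of the loose spectral one [27, 14]. Hein and Setzer [15] proved that this remains true for general balancing functions, in particular for all convex ones. Their method RatioDCA uses a convex balancing function only through its values and subgradients, and it never makes a partition worse. This leaves open how close to the optimum any such method can be guaranteed to get.

Räcke's decomposition [25] gives a first answer. Every graph has a list of polynomially many cuts which contains an $O(\log n)$-approximate solution for every convex balancing function. For linear functions such lists are the congestion approximators behind fast maximum flow algorithms [26]. The factor $\log n$ is optimal when the cuts come from a single tree [13]. For pairwise demands one can achieve $O(\sqrt{\log n})$ in polynomial time [2, 7], and NP-hardness of every constant factor has recently been announced [24]. None of these results excludes a constant factor with subexponentially many candidates. In the spectral setting, enumerating $\exp(n^{\epsilon})$ candidates is known to be very powerful [1].

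In this paper we show that every constant factor requires exponentially many candidates. For $n\ge 2^{2C\alpha^4}$, where $C$ is an absolute constant, a factor $\alpha$ needs more than $2^{n/2^{C\alpha^4}}$ queries (Theorem 3.1). Thus trying all partitions is optimal up to the constant in the exponent, and with $2^{n^{0.99}}$ queries one still loses a factor $\Omega((\log n)^{1/4})$. The same bound holds for congestion approximators with arbitrary rows and for candidate lists for the ordinary sparsest cut problem. We are not aware of an earlier $2^{\Omega(n)}$ bound, valid for every constant factor, for any of the three problems. Conversely, about $2^{n/k}$ cuts always suffice for a factor $O(\log k)$ (Theorem 4.1).

All our bounds count queries or cuts. They do not bound the running time on explicitly given instances, and the balancing functions in the query bound are convex but need not be submodular.

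## 2 Balancing Functions, Oracles and Ramanujan Complexes

Let $G=(V,W)$ be a connected undirected graph with non-negative weights and $n=|V|$. We write
$$\mathrm{cut}(A)=\sum_{u\in A,\,v\notin A}w_{uv},\qquad R(f)=\frac12\sum_{u,v}w_{uv}|f_u-f_v| .$$

**Definition 2.1** *A **convex balancing function** is an even, convex, positively one-homogeneous function $S:\mathbb R^V\to\mathbb R$ which is invariant under addition of constants. Put $\hat S(A)=S(\mathbf 1_A)$ and $\phi(A)=\mathrm{cut}(A)/\hat S(A)$, with $\phi(A)=\infty$ if $\hat S(A)=0$. A set $A$ is **$\alpha$-approximate** if $\phi(A)\le\alpha\min_B\phi(B)$.*

For example, symmetric non-negative *demands* $D_{uv}$ define $D(f)=\frac12\sum_{u,v}D_{uv}|f_u-f_v|$. Minimizing $\mathrm{cut}(A)/\hat D(A)$ is the sparsest cut problem. We use the tightness of the relaxation in the following form.

**Proposition 2.1 ([15, Theorem 3.1])** *Let $S$ be a convex balancing function. If $\hat S(A)\le s\,\mathrm{cut}(A)$ for each of the at most $n-1$ non-trivial level sets $A=\{f>t\}$ of $f$, then $S(f)\le sR(f)$.*

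An *oracle algorithm* knows $G$ and may use randomness and unlimited computation. It adaptively queries non-constant vectors $f$, receives $S(f)$ and the whole subdifferential $\partial S(f)$, and finally outputs a set. This covers RatioDCA for convex $S$ with any rule for initialization and restarts.

For $\xi\perp\mathbf 1$ let $\mathrm{opt}(\xi)$ be the least congestion of a flow with net outflows $\xi$, where the weights are the capacities. An *$\alpha$-congestion approximator* [26] is a matrix with rows $f^1,\dots,f^N$ such that for all $\xi\perp\mathbf 1$,
$$\max_j|\langle f^j,\xi\rangle|\le \mathrm{opt}(\xi)\le\alpha\max_j|\langle f^j,\xi\rangle| .$$

We now describe the complexes from which our graphs are built. Fix once and for all a prime $q>2^{50000}$; we make no attempt to optimize constants. Let $d=2b\ge4$, and let $\mathcal B$ be the Bruhat-Tits building of $\mathrm{PGL}_d(\mathbb F_q((y)))$. We call its vertices *nodes*. Its oriented edges have colors in $\mathbb Z_d\setminus\{0\}$, which are preserved by the group and add up to zero around every cycle. The link of a node is the flag complex of $\mathbb F_q^d$, and the neighbors of color $j$ correspond to the $j$-dimensional subspaces. Let $\Delta$ be the number of $b$-dimensional subspaces and $\Phi$ the number of complete flags. Both are at most $q^{d^2}$.

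**Theorem 2.1 ([19, Theorem 1.1], [20])** *For every $e\ge1$ there is a subgroup $\Gamma\le \mathrm{PGL}_d(\mathbb F_q((y)))$ acting freely on the nodes, whose set $U$ of node orbits has size $M=|\mathrm{PGL}_d(\mathbb F_{q^e})|$, such that $\Gamma\backslash\mathcal B$ is a Ramanujan complex. In particular, let $H$ be the operator on $\mathbb C^U$ which sums over the $\Delta$ neighbors of color $b$. On the orthogonal complement of at most $d$ trivial eigenfunctions, which are orthogonal and of constant modulus, $H$ has norm at most $\eta:=2^dq^{b^2/2}$.*

The Jacquet-Langlands correspondence assumed in [19, 20] is proved in [3]. The theorem implies that for $s,t\in\mathbb R_+^U$,
$$\langle s,Ht\rangle\le\eta\|s\|_2\|t\|_2+\frac{d\Delta}{M}\|s\|_1\|t\|_1. \tag{1}$$

A *chamber* is a $\Gamma$-orbit of simplices $(v_i)_{i\in\mathbb Z_d}$ in which $(v_i,v_j)$ has color $j-i$. Let $\Omega$ be the set of chambers, and let $\pi_i(x)\in U$ be the orbit of the $i$-th node of $x$. We write $x\sim_i x'$ if $x$ and $x'$ have representatives which agree outside position $i$. Distinct chambers related in this way are *neighbors*. Since $\Gamma$ acts freely, the description of the links gives the following facts.

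- Each *star* $\pi_i^{-1}(u)$ is a copy of the set of complete flags $0=F_0\subset F_1\subset\dots\subset F_d=\mathbb F_q^d$. Hence $|\Omega|=M\Phi$.
- For $1\le j<d$, the $\sim_{i+j}$-class of a chamber in this star consists of the $q+1$ flags obtained by varying $F_j$.
- Let the *diagonal* $\epsilon(x)$ be the orbit of the pair $(v_0,v_b)$. There are $H_{uu'}$ diagonals with ends $u,u'$. In a star with $i\in\{0,b\}$, the diagonal and the subspace $F_b$ determine each other.

## 3 Exponential Lower Bounds for Balanced Graph Cuts

We construct a graph with exponentially many cuts of weight $O(1/\sqrt d)$, in which every set of small volume has expansion $\Omega(1)$. We then place demands across one of these cuts, chosen at random. Small sets cannot detect the demands because they expand. A fixed large set cannot detect them because it averages over many independent random choices.

### 3.1 Vertex Expansion of Chambers

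A star has outgoing edges in only one of the $d$ directions, so the normalized edge expansion of small sets of chambers tends to zero as $d$ grows. Their vertex expansion does not.

**Proposition 3.1** *If $B\subset\Omega$ and $|B|<M/(2d\Delta)$, then at least $|B|/128$ chambers outside $B$ have a neighbor in $B$.*

**Proof:** Let $\partial B$ be the set of chambers of $B$ with a neighbor outside $B$. It suffices to prove
$$B\ne\emptyset,\quad|\partial B|\le|B|/128\quad\Longrightarrow\quad |B|\ge M/(d\Delta). \tag{2}$$
Indeed, a counterexample to the proposition, together with its outside neighbors, would violate (2).

So assume the left side of (2), and let $X$ be uniform in $B$. Let $p$, $p_0$, $p_b$ be the laws of $\epsilon(X)$, $\pi_0(X)$, $\pi_b(X)$. For $i\in\{0,b\}$ call a diagonal $\epsilon$ with $i$-th end $u$ *$i$-heavy* if $p(\epsilon)>p_i(u)/(4\eta)$. We claim that
$$\Pr[\epsilon(X)\text{ is $i$-heavy}]\le 1/4\qquad\text{for } i\in\{0,b\}. \tag{3}$$
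Given (3), the diagonals which are neither $0$-heavy nor $b$-heavy have mass at least $1/2$. Each of them satisfies $p(\epsilon)\le\sqrt{p_0(u)p_b(u')}/(4\eta)$, where $u,u'$ are its ends. As $\|\sqrt{p_i}\|_1\le\sqrt{|B|}$, inequality (1) gives
$$2\eta\le\langle\sqrt{p_0},H\sqrt{p_b}\rangle\le\eta+d\Delta|B|/M .$$
Since $\eta\ge1$, this proves (2).

To prove (3) we run a Markov chain from $X_0=X$ inside the star of $\pi_i(X)$. In each step we choose $j\in\{1,\dots,d-1\}$ uniformly and propose a uniform subspace $F_j$ between $F_{j-1}$ and $F_{j+1}$. We accept the new flag if it lies in $B$ and stay otherwise. The transition matrix is symmetric, so every $X_t$ is uniform in $B$.

*The middle subspace moves far.* Let $K$ be the $b$-dimensional subspace of $X_0$. For the current flag put
$$h_j=\dim(F_j\cap K),\qquad y_j=\Lambda^{h_j-\psi(j)},\qquad Z=\sum_{j=1}^{d-1}y_j .$$
Here $\Lambda=8^8$, $\psi(0)=0$, and $\psi$ has slope $1/8$ on $[0,b]$ and slope $7/8$ on $[b,d]$. Thus $y_0=y_d=1$.

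The image of $F_{j+1}\cap K$ in the plane $F_{j+1}/F_{j-1}$ has dimension $h_{j+1}-h_{j-1}\in\{0,1,2\}$. Therefore all but at most one of the $q+1$ proposals give $h_j=\max\{h_{j-1},h_{j+1}-1\}$, and the exception gives one more. As the slopes of $\psi$ lie in $[1/8,7/8]$, the proposed value of $y_j$ has expectation at most
$$\Big(1+\frac{\Lambda}{q+1}\Big)\Lambda^{-1/8}(y_{j-1}+y_{j+1})\le\frac{y_{j-1}+y_{j+1}}4 .$$
These bounds sum to at most $(Z+1)/2$. Outside $\partial B$ every proposal is accepted. On $\partial B$ the increase of $y_j$ is at most the proposed value. So, conditionally on the past, the next value $Z'$ satisfies
$$\mathbb E[Z'-Z]\le\frac1{d-1}\Big(\frac{1-Z}2+Z\,\mathbf 1_{X_t\in\partial B}\Big).$$
By concavity of the logarithm,
$$\mathbb E\ln\frac{Z'+64}{Z+64}\le\frac1{d-1}\Big(\frac1{128}-\frac14\mathbf 1_{Z\ge64}+\mathbf 1_{X_t\in\partial B}\Big).$$
Take expectations and sum over $0\le t<T:=640d^2$. The left side sums to at least $-\ln(d\Lambda^b)\ge-10d$, and $\Pr[X_t\in\partial B]\le1/128$. Hence
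$$\frac1T\sum_{t<T}\Pr[Z_t\ge64]\le\frac1{16}+\frac{40d^2}{T}=\frac18 .$$
Fix $t<T$ with $\Pr[Z_t\ge64]\le1/8$. Note that $Z_t<64=\Lambda^{1/4}$ implies $h_b<b/8+1/4\le b/4$.

*No far subspace is likely.* Let $Q$ be the proposal matrix on all flags. The transition matrix is entrywise at most $I+Q$. The measure $(I+Q)^t(X_0,\cdot)$ has mass $2^t$ and is invariant under all invertible linear maps which fix the flag $X_0$. These include the group of maps $I+L$ with $\mathrm{im}\,L\subset K\subset\ker L$.

Let $K'$ be a $b$-dimensional subspace with $h=\dim(K'\cap K)\le b/4$. The map $I+L$ fixes $K'$ if and only if the induced map $(K'+K)/K\to K/(K'\cap K)$ vanishes. So the orbit of $K'$ has size $q^{(b-h)^2}\ge q^{9b^2/16}$, and
$$\Pr[F_b(X_t)=K'\mid X_0]\le2^Tq^{-9b^2/16}.$$
Each star contains at most $4\eta$ diagonals which are $i$-heavy. Since $X_t$ has the same law as $X$, the probability in (3) is at most
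$$\frac18+4\eta\,2^Tq^{-9b^2/16}=\frac18+2^{640d^2+d+2}\,q^{-d^2/64}\le\frac14 .\qquad\square$$

### 3.2 The Graph

We replace each chamber by a subdivided cube. The hyperplanes $\tau^\perp$, $\tau\in\{\pm1\}^d$, divide $[0,1]^d$ into at most $\sum_{j\le d}\binom{2^{d-1}}j\le2^{d^2}$ closed full-dimensional *cells*. We write vol and area for $d$- and $(d-1)$-dimensional measure. For a union of cells $E$ let
$$P(E)=\frac1{\sqrt d}\sum_{c\subset E,\;c'\not\subset E}\mathrm{area}(c\cap c'),\qquad \mathrm{area}_i(E)=\mathrm{area}(E\cap\{a_i=0\}).$$
All interfaces are oblique to all coordinate axes. For this reason $P$ controls every coordinate direction, in spite of the factor $1/\sqrt d$.

**Lemma 3.1** *For every $i$ one has $|\mathrm{vol}(E)-\mathrm{area}_i(E)|\le P(E)$. If $\mathrm{vol}(E)\le2^{-d}$, then $\mathrm{vol}(E)\le P(E)$.*

**Proof:** Projection along the $i$-th axis multiplies areas in $\tau^\perp$ by $1/\sqrt d$. So the unit segments in direction $i$ which meet the interface between $E$ and its complement have measure at most $P(E)$. Every other segment lies inside $E$ or outside $E$. This gives the first claim. It also shows that each coordinate projection of $E$ has area at most $m+P(E)$, where $m=\mathrm{vol}(E)$. By the Loomis-Whitney inequality [18], $m^{d-1}$ is at most the product of these $d$ areas. Thus $m+P(E)\ge m^{1-1/d}\ge2m$ if $m\le2^{-d}$. □

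The vertices of our graph are the pairs $(x,c)$ of a chamber and a cell. The vertex weights $\mu(x,c)=\mathrm{vol}(c)/|\Omega|$ sum to one. There are three kinds of edges, and parallel weights are added:

1. $(x,c)$ and $(x,c')$ are joined with weight $\mathrm{area}(c\cap c')/(\sqrt d\,|\Omega|)$;
2. for neighbors $x\sim_i x'$, the vertices $(x,c)$ and $(x',c)$ are joined with weight $\mathrm{area}_i(c)/|\Omega|$;
3. any two vertices $u,v$ are joined with weight $\mu(u)\mu(v)/\sqrt d$.

For $A\subset V$ let $A_x$ be the union of the cells $c$ with $(x,c)\in A$. Put $\delta=1/(2^{d+2}d\Delta\Phi)$, which does not depend on $M$.

**Proposition 3.2** *If $\mu(A)\le\delta$, then $\mu(A)\le514\,\mathrm{cut}(A)$.*

**Proof:** Let $m_x=\mathrm{vol}(A_x)$ and
$$r_x=P(A_x)+\sum_i\sum_{x'\sim_ix}\mathrm{area}_i(A_x\triangle A_{x'}),\qquad g_x=\max\{m_x-r_x,0\}.$$
Then $\sum_xr_x\le2|\Omega|\,\mathrm{cut}(A)$. For $x\sim_ix'$, Lemma 3.1 gives
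$$m_x-r_x\le\mathrm{area}_i(A_x)\le\mathrm{area}_i(A_{x'})+\mathrm{area}_i(A_x\triangle A_{x'})\le m_{x'}+r_{x'},$$
and hence $g_x\le g_{x'}+2r_{x'}$.

If $g_x>0$, then $m_x>P(A_x)$, so $m_x>2^{-d}$ by Lemma 3.1. Thus the support of $g$ has at most $2^d\delta|\Omega|=M/(4d\Delta)$ elements, and Proposition 3.1 applies to $B_t=\{g>t\}$ for every $t\ge0$. A chamber $x'$ can be an outside neighbor of $B_t$ only if $g_{x'}\le t<g_{x'}+2r_{x'}$. Therefore
$$\sum_xg_x=\int_0^\infty|B_t|\,dt\le256\sum_xr_x ,$$
and $|\Omega|\mu(A)\le\sum_x(g_x+r_x)\le257\sum_xr_x\le514|\Omega|\,\mathrm{cut}(A)$. □

### 3.3 Hidden Demands

We first define demands inside one cube. Let $E_\tau=\{a\in[0,1]^d\mid\langle\tau,a\rangle\ge0\}$, regarded as a union of cells.

**Lemma 3.2** *There is an absolute constant $d_0\ge4$ such that for $d\ge d_0$ there are demands $D_\tau$, $\tau\in\{\pm1\}^d$, between the cells with the following properties. For every union of cells $E$, and with expectations over uniform $\tau$,*
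$$\hat D_\tau(E)\le\min\{1,10\,\mathrm{vol}(E)\},\qquad\mathbb E\,\hat D_\tau(E)\le P(E),\qquad\mathbb E\,\hat D_\tau(E_\tau)\ge\frac1{15}.$$

**Proof:** Consider the vector field $z_\tau(a)=d^{-1/2}\big(\tau_ia_i(1-a_i)\big)_i$. It has no flux through the boundary of the cube. Its divergence is $-\beta_\tau$, where
$$\beta_\tau(a)=d^{-1/2}\sum_i\tau_i(2a_i-1),\qquad\int\beta_\tau^2=\frac13 .$$
The fluxes through the interfaces form a flow between the cells, with net inflow $\int_c\beta_\tau$ at $c$. Decompose it into cycles and paths from sources to sinks, all following the direction of the flow. The paths with an endpoint at $c$ have total value $|\int_c\beta_\tau|$.

Discard the cycles, and all paths with an endpoint $c$ for which $|\int_c\beta_\tau|>10\,\mathrm{vol}(c)$. By the Cauchy-Schwarz inequality the discarded paths have total value at most
$$\sum_c\frac{(\int_c\beta_\tau)^2}{10\,\mathrm{vol}(c)}\le\frac1{30}.$$
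Each remaining path contributes its value as a demand between its endpoints. The total demand is at most $\int|\beta_\tau|\le1$, and the demand at $c$ is at most $10\,\mathrm{vol}(c)$. This is the first property.

Next, $\hat D_\tau(E)$ is at most the total absolute flux through the interfaces between $E$ and its complement. For a fixed point $a$ and unit vector $\nu$ we have $\mathbb E\langle z_\tau(a),\nu\rangle^2\le1/d$. This gives the second property.

Finally, $\hat D_\tau(E_\tau)\ge\int_{E_\tau}\beta_\tau-1/30$. For uniform $a$ and $\tau$, the pair $\big(\beta_\tau(a),\langle\tau,a\rangle/\sqrt d\big)$ is a normalized sum of $d$ i.i.d. centered vectors with variances $1/3$ and covariance $1/6$. By the central limit theorem and uniform integrability,
$$\lim_{d\to\infty}\mathbb E\int_{E_\tau}\beta_\tau=\frac{1/6}{\sqrt{1/3}}\cdot\frac1{\sqrt{2\pi}}>\frac1{10}.$$
The third property follows for large $d$. □

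Now choose $\sigma\in\{\pm1\}^{\mathbb Z_d\times U}$ uniformly. It gives each chamber a uniformly distributed sign vector $\tau(x)=\big(\sigma(i,\pi_i(x))\big)_i$. Define a set $A^\sigma\subset V$ and demands $D^\sigma$ on $V$ by
$$A^\sigma_x=E_{\tau(x)},\qquad\hat D^\sigma(A)=\frac1{|\Omega|}\sum_x\hat D_{\tau(x)}(A_x).$$

**Proposition 3.3** *Let $d\ge d_0$, $\kappa=5140$ and $\gamma=\exp(-\delta^2M/(2d^2))$. Then*

1. *$\mathrm{cut}(A^\sigma)\le2/\sqrt d$ for every $\sigma$,*
2. *$\Pr[\hat D^\sigma(A^\sigma)<1/30]\le\gamma$,*
3. *$\Pr[\hat D^\sigma(A)>\kappa\,\mathrm{cut}(A)]\le\gamma$ for every fixed $A\subset V$.*

**Proof:** Every hyperplane section of the unit cube has area at most $\sqrt2$ [4]. So edges of the first kind contribute at most $\sqrt{2/d}$ to $\mathrm{cut}(A^\sigma)$. Edges of the third kind contribute at most $1/(4\sqrt d)$. If $x\sim_ix'$, then $\tau(x)$ and $\tau(x')$ agree outside position $i$, so their linear forms agree on $\{a_i=0\}$. A cell with $\mathrm{area}_i(c)>0$ contains a point of this facet at which they do not vanish. Hence both forms have the same sign on $c$, and no edge of the second kind is cut. This proves the first claim.

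Each of the $dM$ coordinates of $\sigma$ affects a fraction $1/M$ of the chambers. It therefore changes $\hat D^\sigma(A^\sigma)$ and $\hat D^\sigma(A)$ by at most $1/M$. By the bounded differences inequality [22], either quantity deviates from its mean by $s$ in a given direction with probability at most $\exp(-2s^2M/d)$. This is at most $\gamma$ for $s\ge\delta/(2\sqrt d)$. Taking $s=1/30$ gives the second claim.

For the third claim we may assume $\mu(A)\le1/2$ by symmetry. If $\mu(A)\le\delta$, then Lemma 3.2 and Proposition 3.2 give $\hat D^\sigma(A)\le10\mu(A)\le\kappa\,\mathrm{cut}(A)$ for every $\sigma$. Otherwise the edges of the third kind give $\mathrm{cut}(A)\ge\delta/(2\sqrt d)$. By Lemma 3.2 we have $\mathbb E\hat D^\sigma(A)\le\mathrm{cut}(A)$, and we take $s=\mathrm{cut}(A)$. □

### 3.4 The Lower Bound

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $\alpha\ge1$, $k=2^{C\alpha^4}$, $n\ge k^2$ and $N=2^{n/k}$. Then there is a connected weighted graph with $n$ vertices on which the following hold.*

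1. *For every oracle algorithm with at most $N$ queries there is a convex balancing function for which the output is $\alpha$-approximate with probability at most $1/50$.*
2. *A family of sets which contains an $\alpha$-approximate sparsest cut for every choice of demands has more than $N$ members.*
3. *Every $\alpha$-congestion approximator has more than $N$ rows.*

**Proof:** Let $d\ge d_0$ be the least even integer with $\sqrt d>120\kappa\alpha$. Since $d=O(\alpha^2)$, we can fix $C$ such that $k\ge10q^{10d^2}$ for all $\alpha\ge1$.

The sizes in Theorem 2.1 satisfy $\frac12q^{e(d^2-1)}\le M\le q^{e(d^2-1)}$. Take the largest $e$ with $Mq^{2d^2}\le n$. Then $M\ge nq^{-3d^2}$, and the graph of Section 3.2 has at most $M\Phi2^{d^2}\le n$ vertices. We reach exactly $n$ vertices by attaching leaves without demands to one vertex. This decreases no cut, and $A^\sigma$ extends at no cost, so Proposition 3.3 remains valid. As $\delta\ge q^{-3d^2}$ and $N\ge2^{\sqrt n}\ge100n$, we have
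$$\gamma\le\exp(-nq^{-10d^2})\le N^{-10}\le\frac1{100nN}.$$
Consequently, for any family $\mathcal A$ of at most $nN$ sets chosen independently of $\sigma$, with probability at least $49/50$,
$$\hat D^\sigma(A)\le\kappa\,\mathrm{cut}(A)\ \text{ for all }A\in\mathcal A,\qquad\hat D^\sigma(A^\sigma)>2\kappa\alpha\,\mathrm{cut}(A^\sigma). \tag{4}$$
The second claim follows at once.

For the first claim consider the convex balancing functions
$$S^0=2\kappa R,\qquad S^\sigma=\max\{2\kappa R,\,D^\sigma\}.$$
Fix the random bits of the algorithm and run it on $S^0$. Let $\mathcal A$ consist of its output and the non-trivial level sets of its queries. Suppose that (4) holds. By Proposition 2.1, every query $f$ satisfies $D^\sigma(f)\le\kappa R(f)<2\kappa R(f)$. Hence $S^\sigma=S^0$ in a neighborhood of $f$. By induction on the queries, the run on $S^\sigma$ receives the same answers and has the same output $A$. With respect to $S^\sigma$ we have $\phi(A)\ge1/(2\kappa)$ and $\phi(A^\sigma)<1/(2\kappa\alpha)$, so the algorithm fails. Averaging over the random bits yields a $\sigma$ for which it succeeds with probability at most $1/50$.

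For the third claim suppose that an approximator has at most $N$ rows $f^j$. Saturating every edge in the direction in which $f^j$ decreases gives a vector $\xi$ with $\mathrm{opt}(\xi)\le1$ and $\langle f^j,\xi\rangle=R(f^j)$. Thus $R(f^j)\le1$. Choose $\sigma$ such that (4) holds for the level sets of the rows, and put
$$\xi=\sum_{u\in A^\sigma,\,v\notin A^\sigma}D^\sigma_{uv}(\mathbf 1_u-\mathbf 1_v).$$
Then $|\langle f^j,\xi\rangle|\le D^\sigma(f^j)\le\kappa$ for all $j$, whereas $\mathrm{opt}(\xi)\ge\hat D^\sigma(A^\sigma)/\mathrm{cut}(A^\sigma)>2\kappa\alpha$. This is a contradiction. □

Choosing $\alpha$ such that $k=n^\epsilon$ gives the following form.

**Corollary 3.1** *Let $0<\epsilon\le1/2$. For all large $n$ there is a graph on which $2^{n^{1-\epsilon}}$ queries, listed cuts or rows do not suffice for the factor $(\epsilon\log_2n/C)^{1/4}$.*

The construction closest to ours is that of Ebrahimnejad and Oveis Gharan [10]. They use the top faces of sparse high-dimensional expanders to refute Steurer's conjecture on separated sets of vectors, and they also arrive at the exponent $1/4$. Their result obstructs a rounding method for semidefinite programs, whereas Theorem 3.1 needs a graph with exponentially many actual sparse cuts. Small-set expansion of Ramanujan complexes in a different sense is studied in [16]. The exponential potential in Proposition 3.1 is modeled on the analysis of biased lattice paths in [12]. The ideas of representing surfaces by cuts in the dual graph of an arrangement, and of shaping a perimeter by cheap planes, appear in [17, 5]. Hiding a random term inside a maximum is a standard device in oracle lower bounds, cf. [6].

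The same graphs show that the tightness of the 1-Laplacian for two clusters has no counterpart for many clusters, even if linearly many eigenvalues are used. For vertex weights $\mu$, the $m$-th variational eigenvalue $\lambda_m$ is the infimum of $\max_{f\in Y}R(f)$ over the compact symmetric sets $Y\subset\{f\mid\sum_v\mu(v)|f_v|=1\}$ of Krasnoselskii genus at least $m$ [8, 28]. The $m$-way Cheeger constant $h_m$ is the minimum of $\max_j\mathrm{cut}(A_j)/\mu(A_j)$ over $m$ disjoint non-empty sets. One has $\lambda_2=h_2$ and $\lambda_m\le h_m$.

**Corollary 3.2** *For every $\alpha\ge1$ and $k=2^{C\alpha^4}$ there are graphs with vertex weights and arbitrarily many vertices $n$ for which $h_{\lceil k\rceil}\ge\alpha\,\lambda_{\lceil n/k\rceil}$.*

**Proof:** Take the graph of Section 3.2 with $d$ as in Theorem 3.1 and $e$ large. Among $\lceil k\rceil\ge1/\delta$ disjoint sets one has measure at most $\delta$. So $h_{\lceil k\rceil}\ge1/514$ by Proposition 3.2.

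Let $m=\lfloor M/2\rfloor\ge\lceil n/k\rceil$. In a generic $m$-dimensional subspace of $\mathbb R^{\mathbb Z_d\times U}$, every non-zero vector has fewer than $m$ zero coordinates. By compactness, every vector $y$ on a sufficiently large sphere of this subspace has fewer than $m$ coordinates in $(-1,1)$. Let $\sigma$ have independent coordinates whose means are those of $y$ truncated to $[-1,1]$, and put $f^y=\mathbb E[2\cdot\mathbf 1_{A^\sigma}-\mathbf 1]$.

The map $y\mapsto f^y$ is odd and continuous, and $R(f^y)\le4/\sqrt d$. On at least half of the chambers $\tau(x)$ is deterministic, so $\sum_v\mu(v)|f^y_v|\ge1/2$. The normalized image of the sphere has genus at least $m$. Hence $\lambda_m\le8/\sqrt d\le1/(514\alpha)$. □

## 4 Minimization of Balanced Graph Cuts by Enumeration

We now show that the constant in the exponent has to decay at least exponentially in $\alpha$. The argument combines Räcke's duality between distances and capacities [25] with the tree embedding of [11]. The embedding is stopped once balls contain $k$ points. Similar reductions to a small core occur in [21], and a similar logarithmic trade-off for metrics occurs in [9].

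A *hierarchy* is a rooted forest with leaf set $V$ in which every node $z$ has a representative $a(z)\in V$. Leaves represent themselves, and $C_z$ denotes the set of leaves below $z$. The *walk* from $u$ to $v$ is their path in the forest if there is one. Otherwise it climbs from $u$ to its root, jumps to the root of $v$, and descends to $v$. For a pseudometric $\rho$, let $\ell_\rho(u,v)$ be the sum of the distances between consecutive representatives on the walk.

We use the following fact from [23, Lemma 3.1], where $B(u,s)$ is a closed ball. For every $s>0$, a finite metric space has a random partition into sets of diameter at most $s$ which separates any $u,v$ with $\rho(u,v)\le s/8$ with probability at most
$$\frac{16\rho(u,v)}s\ln\frac{|B(u,s)|}{|B(u,s/8)|}. \tag{5}$$

**Lemma 4.1** *For every metric $\rho$ on $V$ and every integer $2\le k\le n$ there is a random hierarchy with at most $n/k$ roots such that $\mathbb E\,\ell_\rho(u,v)=O(\log k)\,\rho(u,v)$ for all $u,v$.*

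**Proof:** Let $r(u)>0$ be the least radius with $|B(u,r(u))|\ge k$. The function $r$ is 1-Lipschitz. Scan the points in order of increasing $r$, and select $u$ if its ball is disjoint from those selected before. At most $n/k$ points are selected, and each $u$ has a selected point $t(u)$ within distance $2r(u)$.

Let $\theta$ be uniform in $[0,1)$ and put $J(u)=\lfloor\log_2r(u)-1-\theta\rfloor$. Then $r(u)/8<2^{J(u)}\le r(u)/2$. Let $\mathcal P_j$ be a random partition as in (5) with $s=2^j$. For $j\le J(u)$, the level-$j$ node of $u$ consists of those $v$ with $J(v)=J(u)$ which are not separated from $u$ by any of $\mathcal P_j,\dots,\mathcal P_{J(u)}$. At a sufficiently low level all nodes are singletons, and these are the leaves. Represent every node by one of its members. Attach a top node with representative $a$ to the root represented by $t(a)$.

The climb from $u$ to level $j$ has length at most $2^{j+1}$, and the climb to the root has length at most $4r(u)$. Write $\rho=\rho(u,v)$. The triangle inequality gives, in all cases,
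$$\ell_\rho(u,v)\le8r(u)+8r(v)+\rho\le16r(u)+9\rho .$$
So we may assume $\rho<r(u)/2$. The event $J(u)\ne J(v)$ then has probability $O(\rho/r(u))$ and contributes $O(\rho)$ to the expectation. If $J(u)=J(v)$, let $j\le J(u)$ be the largest index for which $\mathcal P_j$ separates $u$ and $v$. Then $\ell_\rho(u,v)=O(2^j)$. It remains to bound
$$\sum_{j:\,2^j\le r(u)/2}2^j\Pr[\mathcal P_j\text{ separates }u,v].$$
The terms with $2^j<8\rho$ sum to $O(\rho)$. By (5) the others telescope to at most $48\rho\ln|B(u,r(u)/2)|\le48\rho\ln k$. □

**Theorem 4.1** *For every connected weighted graph and every integer $2\le k\le n$ there is a list of at most $n(2n+2^{n/k})$ sets, depending only on the graph and $k$, which contains an $O(\log k)$-approximate set for every convex balancing function.*

**Proof:** With a hierarchy that has at most $n/k$ roots we associate the sets $C_z$ and all unions of root sets. These are at most $2n+2^{n/k}$ distinct sets. For $A\subset V$ let $A^0$ be the union of the root sets whose representatives lie in $A$. Telescoping along the forest gives
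$$\mathbf 1_A=\mathbf 1_{A^0}+\sum_{z\text{ not a root}}c_z\mathbf 1_{C_z},\qquad c_z=\mathbf 1_A(a(z))-\mathbf 1_A(a(\mathrm{parent}(z))). \tag{6}$$
With $\rho_A(u,v)=|\mathbf 1_A(u)-\mathbf 1_A(v)|$, counting the contribution of each edge shows
$$\mathrm{cost}(A):=\mathrm{cut}(A^0)+\sum_z|c_z|\,\mathrm{cut}(C_z)=\frac12\sum_{u,v}w_{uv}\,\ell_{\rho_A}(u,v).$$

Given a non-empty family $\mathcal A$ of non-trivial sets, let $\rho$ be the average of $\rho_A/\mathrm{cut}(A)$ over $\mathcal A$. Add a small multiple of the discrete metric, so that $\rho$ is a metric with $\frac12\sum w_{uv}\rho(u,v)\le2$. For a fixed hierarchy, $\ell_\rho$ is linear in $\rho$. Thus Lemma 4.1 gives a hierarchy for which $\mathrm{cost}(A)/\mathrm{cut}(A)$ has average $O(\log k)$ over $\mathcal A$. By Markov's inequality, at least half of the members of $\mathcal A$ have $\mathrm{cost}(A)=O(\log k)\,\mathrm{cut}(A)$.

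Start with all non-trivial sets, remove these members, and repeat. After at most $n$ rounds no set is left. The list consists of the non-trivial sets associated with the chosen hierarchies.

Let $S$ be a convex balancing function, and let $s$ be the maximum of $\hat S(B)/\mathrm{cut}(B)$ over the list. For any non-trivial $A$, apply $S$ to (6) for the hierarchy at which $A$ was removed. This gives $\hat S(A)\le s\,\mathrm{cost}(A)=O(\log k)\,s\,\mathrm{cut}(A)$, which is the claim. □

Taking $S(f)=|\langle\xi,f\rangle|$ and using the max-flow min-cut theorem, one sees that the rows $\mathbf 1_B/\mathrm{cut}(B)$, for $B$ in the list, form an $O(\log k)$-congestion approximator.

**Corollary 4.1** *Let $Q(n,\alpha)$ be the number of queries, listed cuts or rows needed for the factor $\alpha$ in any of the three problems of Theorem 3.1, in the worst case over connected weighted graphs with $n$ vertices. Oracle algorithms are required to succeed with probability $2/3$. There are absolute constants $c,C,\alpha_0>0$ such that for $\alpha\ge\alpha_0$ and $n\ge2^{2C\alpha^4}$,*
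$$n\,2^{-C\alpha^4}\le\log_2Q(n,\alpha)\le n\,2^{-c\alpha}.$$

**Proof:** The lower bound is Theorem 3.1. For the upper bound apply Theorem 4.1 with $k=\lceil2^{2c\alpha}\rceil$ and $c$ small. The logarithm of the list size is at most $n/k+O(\log n)$, which is at most $n2^{-c\alpha}$ in the stated range. □

The exact power of $\alpha$, between $1$ and $4$, is not determined here. Neither is the adaptive query complexity when $S$ is the Lovász extension of a symmetric submodular function. For this class Theorem 3.1 only excludes lists which are fixed in advance.
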